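\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\title{Analytic Neural ODEs Need Not Forget:\\ Approximating the Full-History Loss with a Fixed-Size Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent learning replaces the data history by a stack of fixed size. For neural networks and Neural ODEs the stack is chosen heuristically, and a segment discarded at one estimate can be the one that matters at another. We prove that a fixed stack suffices for every least-squares model that is real analytic on compact sets of data and parameters, including deep $\tanh$ Neural ODEs fitted to sampled segments of any fixed length. For each such model and each $\varepsilon\in(0,1)$, a deterministic online rule keeps a bounded number of recorded segments, with nonnegative weights, whose loss and Gauss--Newton matrix are within a factor $1\pm\varepsilon$ of those of the full history. This holds for every stream, at every time, and at every parameter value, without assumptions on excitation, identifiability, or the noise distribution. Memory and work per segment, counted in exact real operations, are polynomial in $1/\varepsilon$ and independent of the stream length. The result is an existence theorem: the dependence on the model is not explicit and must in some cases be exponential. It fails if analytic activations are replaced by $C^\infty$ ones.
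\end{abstract}

\section{Introduction}
\label{sec:intro}

An online estimator can remember its past in two ways. Recursive least squares keeps a summary: when the model is linear in its parameters, one Gram matrix determines the loss on all past data at every parameter value. Concurrent learning \citep{Chowdhary2011} keeps examples: it replays a stack of recorded data, so that a finite interval of excitation continues to drive adaptation. Both have been carried over to neural networks by linearizing at the current estimate \citep{SinghalWu1989,Hart2025}, and what is remembered then depends on where the estimate happened to be. NODE-CL \citep{Patil2026} is a recent example. It trains a neural ordinary differential equation (Neural ODE) \citep{Chen2018} on a fixed number of stored trajectory segments. Its certified rate improves with the information in that stack, but the singular-value rule that selects the stack is, as that paper notes, a heuristic. The premise of the method is therefore unproved. Can a stack of fixed size stand in for an unbounded history when the model is nonlinear in its parameters?

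This paper shows that it can, to any prescribed relative accuracy, whenever the residual is real analytic and the data and parameters range over compact subsets of Euclidean spaces. The underlying result is a recursive regressor decomposition. Along any stream, the residual histories of all parameter values lie within a small angle of one subspace of bounded dimension, and that subspace can be updated from one sample to the next without consulting old data. Once it is available, the stack can be compressed by exact linear algebra, so no error accumulates however often segments are discarded.

\textbf{Contributions.} First, the recursive regressor decomposition for analytic families on compact sets (\cref{thm:linear}). Second, and as the main result, a deterministic fixed-memory rule that reproduces the full-history loss and Gauss--Newton matrix of such a model within $1\pm\varepsilon$ at all times and all parameter values (\cref{thm:main}). The rule does not use the current estimate and solves no optimization problem over the parameters. Third, a local, leakage-free Lyapunov bound for NODE-CL whose excitation hypothesis concerns the observed stream instead of the stack (\cref{prop:lyap}). We also show that smoothness alone is insufficient, that the budget can be exponential in the number of parameters, and that singular-value admission can fail at every budget.

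\textbf{Related work.} A weighted subset that approximates a loss at all parameter values is called a coreset \citep{Langberg2010}. For linear least squares, Carath\'eodory's theorem gives exact coresets of fixed size that can be maintained online \citep{Maalouf2019}, and we use that step as it stands. For other losses, the general way to process a stream is merge-and-reduce \citep{Bentley1980,HarPeled2004}. It compresses old data repeatedly, and its memory grows polylogarithmically with the stream length. \citet{Chan2006} removed this growth for the directional extent of a point set, using epochs defined by doubling. Our epochs follow that idea, and our subtraction of a running reference is in the spirit of \citet{Welford1962}. For logistic and sigmoid losses with unbounded weights, small coresets need not exist \citep{Munteanu2018,Tolochinsky2018}; our lower bounds use the same device of isolating one sample.

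On the identification side, \citet{Hart2025} obtain convergence of all network layers to a neighborhood of the ideal weights under finite excitation of the stored Jacobians. \citet{Sontag2002} shows that $2p+1$ generic experiments suffice for an analytic model with $p$ parameters. \citet{Grohs2026} prove that $2p+1$ generic samples determine a $\tanh$ network stably on compact sets of regular parameters, with a constant that depends on the samples. Here the data are arbitrary, singular parameters are included, and the distortion is prescribed. \citet{Knoblauch2020} show that exactly optimal continual learning is in general NP-hard and requires perfect memory. Our result is compatible with theirs, since it allows a relative error and fixes the model. The normalization of analytic families that precedes Weierstrass preparation in our proof follows an idea of \citet{Denef1988}. \Cref{sec:problem} states the problem, \cref{sec:method} gives the construction, and \cref{sec:diag} examines its limits.

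\section{Problem Formulation}
\label{sec:problem}

Fix a sampling period $\Delta$ and a number of steps $K$. A segment is a record $z=(Y_0,\dots,Y_K,u_0,\dots,u_{K-1})$ of measured states and applied inputs. For a parameter $\theta\in\R^p$, the model is rolled out by
\begin{equation}
\dot\chi=\Phi(\chi,u,\theta),\qquad \chi(0)=Y_0,\qquad u=u_i\ \text{ on }[i\Delta,(i+1)\Delta).
\end{equation}
The residual $e(z,\theta)\in\R^q$ stacks the errors $\chi(i\Delta)-Y_i$, with any fixed quadrature weights, and $S\triangleq\partial e/\partial\theta$ is its sensitivity. Only the following two properties are used.

\begin{assumption}
\label{as:compact}
The segments $z_1,z_2,\dots$ lie in a known compact subset $Z$ of a Euclidean space, and the parameter set $\Theta\subset\R^p$ is compact.
\end{assumption}

\begin{assumption}
\label{as:analytic}
The residual $e$ is real analytic on an open neighborhood of $Z\times\Theta$.
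\end{assumption}

Solutions of analytic differential equations depend analytically on initial states and parameters. Hence \cref{as:analytic} holds whenever $\Phi$ is analytic and the rollouts exist on $[0,K\Delta]$ for all $(z,\theta)\in Z\times\Theta$. Networks of any depth with $\tanh$, logistic, softplus, or GELU activations are analytic. The assumption also holds for their fixed-step explicit Runge--Kutta rollouts and for ordinary regression residuals, such as the drift residual of concurrent learning. Nothing is assumed about the plant, and the inputs may depend on earlier estimates.

Each segment arrives with an importance $\rho_k>0$. Constant $\rho_k$ gives ordinary least squares, and geometrically growing $\rho_k$ gives exponential forgetting. Let $Q(z,\theta)\triangleq[\,e\;\;S\,]^\top[\,e\;\;S\,]$. The full history after $k$ segments is described by
\begin{equation}
\label{eq:Q}
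Q_k(\theta)\triangleq\frac{\sum_{i\le k}\rho_i\,Q(z_i,\theta)}{\sum_{i\le k}\rho_i}
=\begin{bmatrix}E_k(\theta)&-\Xi_k(\theta)^\top\\-\Xi_k(\theta)&G_k(\theta)\end{bmatrix},
\end{equation}
where $E_k$ is the mean squared residual, $\Xi_k=-\tfrac12\nabla E_k$, and $G_k$ is the Gauss--Newton matrix. A \emph{stack} is a sequence of index sets $J_k\subset J_{k-1}\cup\{k\}$, with $J_0=\emptyset$, together with weights $w_{k,j}\ge0$. Thus a discarded segment never returns. Write
\[
\hat Q_k(\theta)\triangleq\sum_{j\in J_k}w_{k,j}\,Q(z_j,\theta),
\]
with blocks $\hat E_k,\hat\Xi_k,\hat G_k$ as in \cref{eq:Q}.

A \emph{scheme of size $M$} is a deterministic recursion that holds at most $M$ real numbers and performs at most $M$ operations per arrival. An operation is an exact arithmetic operation, a square root, a comparison, or an evaluation of one of finitely many analytic functions fixed in advance. The objective is a scheme that maintains a stack with $\hat Q_k$ close to $Q_k$ in relative terms. An additive bound would not serve concurrent learning: with constant $\rho_k$, the share of a finite informative interval in $Q_k$ tends to zero, and any fixed additive error eventually hides it. \Cref{sec:method} constructs such a scheme.

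\section{Method: From Recursive Regressors to a Fixed Stack}
\label{sec:method}

The construction has three stages. The first identifies the linear structure under which a stack can be compressed indefinitely. The second shows that every analytic family on a compact set has this structure. The third assembles the admission rule and applies it to NODE-CL.

\subsection{Stage I: recursive regressors}
\label{sec:stage1}

A \emph{family} is a real function $F(\zeta,\omega)$ of a label $\zeta$, which ranges over a subset of a Euclidean space, and a point $\omega$ in a set $\Omega$. An \emph{item} of $F$ is a function $aF(\zeta,\cdot)$ with $a\in\R$, presented to a scheme as the pair $(a,\zeta)$. A \emph{recursive regressor} is a sequence of matrices with a fixed number $m$ of columns such that
\begin{equation}
\label{eq:rec}
\Psi_k=\begin{bmatrix}\Psi_{k-1}H_k\\ \psi_k\end{bmatrix}\in\R^{k\times m},\qquad H_k\in\R^{m\times m},\quad \psi_k\in\R^{1\times m}.
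\end{equation}
A scheme generates it by producing $(H_k,\psi_k)$ at arrival $k$; the tall matrix $\Psi_k$ is never stored. Let $\V_k\subset\R^k$ denote the column space of $\Psi_k$. Absolute values and inequalities between vectors are entrywise, and norms are Euclidean.

\begin{definition}
\label{def:lin}
A family is \emph{linearizable} if there is a $\kappa\ge1$ with the following property. For each accuracy $\delta\in(0,1]$, a scheme of size polynomial in $1/\delta$ reads any stream of items $f_1,f_2,\dots$ and generates a recursive regressor. For every $k$ and every $\omega\in\Omega$, the vector $f\triangleq(f_1(\omega),\dots,f_k(\omega))^\top$ then admits $v,b,B\in\V_k$ with
\begin{equation}
\label{eq:lin}
|f-v|\le b,\quad \norm{b}\le\delta\norm{f},\qquad |f|\le B,\quad \norm{B}\le\kappa\norm{f}.
\end{equation}
\end{definition}

The vectors $v,b,B$ depend on $\omega$ and are not computed. The error envelope $b$ is required to lie in $\V_k$ because a stack may give one segment a very large weight, and the error on that segment must remain controlled afterwards. The next proposition makes this precise.

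\begin{proposition}
\label{prop:cara}
From the outputs $(H_k,\psi_k)$, a scheme of size polynomial in $m$ can maintain sets $J_k\subset J_{k-1}\cup\{k\}$ with $|J_k|\le m(m+1)/2$, and weights $w_j\ge0$, such that $\norm{x}_w^2\triangleq\sum_{j\in J_k}w_jx_j^2$ equals $\norm{x}^2$ for all $x\in\V_k$. Consequently, for every $f\in\R^k$,
\begin{equation}
\label{eq:transfer}
v,b\in\V_k,\quad |f-v|\le b\qquad\Longrightarrow\qquad\big|\norm{f}_w-\norm{f}\big|\le2\norm{b}.
\end{equation}
\end{proposition}

The proof, by Carath\'eodory elimination, is in \cref{app:closure}. \Cref{sec:stage2} supplies the regressor.

\subsection{Stage II: reduction to differences}
\label{sec:stage2}

The step that removes the dependence on the stream length does not involve analyticity.

\begin{proposition}
\label{prop:pivot}
Let $h(\zeta,\omega)$ be any family. If the difference family $h(\zeta,\omega)-h(\zeta',\omega)$, with labels $(\zeta,\zeta')$, is linearizable, then so is $h$.
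\end{proposition}

The proof is in \cref{app:pivot}. Each item is written as a multiple of a pivot plus a difference. The pivot is replaced whenever the norm of the accumulated coefficients doubles. A change of pivot is itself a difference, so it is passed to the scheme for differences as one more item, and the old data are not approximated again. The main estimate shows that pivots can be selected online so that the contributions of all of them together are bounded by a fixed multiple of $\norm{f}$, simultaneously for all $\omega$.

For polynomials with a common leading term, taking differences cancels that term. Weierstrass preparation gives an analytic family a leading term, one variable at a time, and the lexicographic order ensures that repeated cancellation terminates. This yields the decomposition.

\begin{theorem}
\label{thm:linear}
Let $Z$ and $\Omega$ be compact subsets of Euclidean spaces, and let $F$ be real analytic on a neighborhood of $Z\times\Omega$. Then $F$, with labels in $Z$, is linearizable on $\Omega$.
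\end{theorem}

The proof is in \cref{app:analytic}. \Cref{sec:stage3} turns the decomposition into an admission rule.

\subsection{Stage III: NODE-CL on the full history}
\label{sec:stage3}

Let $\Omega\triangleq\Theta\times\{\xi\in\R^{p+1}:\norm{\xi}=1\}$. Each of the $q$ components of $[\,e(z,\theta)\;\;S(z,\theta)\,]\xi$ is an analytic family with label $z$ and point $\omega=(\theta,\xi)$. \Cref{alg:stack} runs their schemes side by side and concatenates the columns of their regressors.

\begin{algorithm}[H]
\caption{Fixed-Memory Segment Admission}
\label{alg:stack}
\begin{algorithmic}[1]
\REQUIRE The $q$ schemes of \cref{thm:linear} at accuracy $\varepsilon/5$, with $m$ columns in total
\FOR{each arriving segment $z_k$ with importance $\rho_k$}
\STATE Pass $(\sqrt{\rho_k},z_k)$ to the schemes and collect $(H_k,\psi_k)$
\STATE Multiply the row attached to each stored segment by $H_k$
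\STATE Store $z_k$ with row $\psi_k$ and weight $w_k=1$
\STATE If more than $m(m+1)/2$ segments are stored, reweight them and discard one (\cref{prop:cara})
\STATE Report the replay weights $w_{k,j}=w_j\rho_j/\sum_{i\le k}\rho_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The main result is the guarantee for this rule.

\begin{theorem}
\label{thm:main}
Let \cref{as:compact,as:analytic} hold. There are constants $C,c$, depending only on $e$, $Z$, and $\Theta$, such that for every $\varepsilon\in(0,1)$, \cref{alg:stack} is a scheme of size at most $C\varepsilon^{-c}$ and stores at most $C\varepsilon^{-c}$ segments. For every stream in $Z$ and all positive importances,
\begin{equation}
\label{eq:main}
(1-\varepsilon)\,Q_k(\theta)\preceq\hat Q_k(\theta)\preceq(1+\varepsilon)\,Q_k(\theta)
\qquad\text{for all }k\ge1\text{ and all }\theta\in\Theta.
\end{equation}
\end{theorem}

\begin{corollary}
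\label{cor:main}
Under the hypotheses of \cref{thm:main}, the following hold for every $k$.
\begin{enumerate}
\item[(i)] The stack and the history have the same exact fits in $\Theta$, and each minimizer $\hat\theta$ of $\hat E_k$ over $\Theta$ satisfies $E_k(\hat\theta)\le\frac{1+\varepsilon}{1-\varepsilon}\min_\Theta E_k$.
\item[(ii)] Excitation is retained at every parameter value: $\hat G_k(\theta)\succeq(1-\varepsilon)G_k(\theta)$ on $\Theta$.
\item[(iii)] The gradients satisfy $|y^\top(\hat\Xi_k-\Xi_k)|\le\varepsilon\,(E_k\;y^\top G_ky)^{1/2}$ on $\Theta$ for all $y\in\R^p$.
\end{enumerate}
\end{corollary}

Both statements are proved in \cref{app:main}. To apply them to NODE-CL, let $\Theta$ be a closed ball about the origin and $\Theta_0$ a smaller concentric one. Let $k=k(t)<\infty$ count the segments received by time $t$, and consider the law without leakage,
\begin{equation}
\label{eq:law}
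\dot{\hat\theta}=\mathrm{proj}_\Gamma\big(\hat\theta,\ \alpha\,\hat\Xi_k(\hat\theta)\big).
\end{equation}
We use the projection and the least-squares gain of \citet[Appendices C and D]{Patil2026}, with the gain driven by $\hat G_k(\hat\theta)$. For initial values satisfying $\hat\theta\in\Theta$ and $\underline\lambda I\preceq\Gamma\preceq\bar\lambda I$, it is proved there that $\hat\theta$ stays in $\Theta$ and that
\begin{equation}
\label{eq:cited}
\underline\lambda I\preceq\Gamma\preceq\bar\lambda I,\qquad
\tfrac{d}{dt}\Gamma^{-1}\preceq\hat G_k(\hat\theta),\qquad
\tilde\theta^\top\Gamma^{-1}\mathrm{proj}_\Gamma(\hat\theta,y)\ge\tilde\theta^\top y,
\end{equation}
where $\tilde\theta\triangleq\theta^*-\hat\theta$ for any $\theta^*\in\Theta_0$. Let $c_2$ be a constant such that $\norm{e(z,\theta')-e(z,\theta)-S(z,\theta)(\theta'-\theta)}\le c_2\norm{\theta'-\theta}^2$ for $z\in Z$ and $\theta,\theta'\in\Theta$.

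\begin{proposition}
\label{prop:lyap}
Let \cref{as:compact,as:analytic} hold, let $\alpha>1$ and $\theta^*\in\Theta_0$, and let the stack be that of \cref{alg:stack}. Suppose there are $\varphi,r>0$ and $\bar e\ge0$ such that, for all $t\ge t_1$, the full history satisfies $E_k(\theta^*)\le\bar e^2$, and $G_k(\theta)\succeq\varphi I$ for all $\theta\in\Theta$ within distance $r$ of $\theta^*$. Put $\gamma\triangleq(\alpha-1)(1-\varepsilon)\varphi/4$ and suppose $2\alpha c_2^2r^2\le\gamma$. Then \cref{eq:law} gives
\begin{equation}
\label{eq:uub}
\Vert\tilde\theta(t)\Vert^2\le\frac{\bar\lambda}{\underline\lambda}\left(\Vert\tilde\theta(t_1)\Vert^2\exp\big(-2\gamma\underline\lambda(t-t_1)\big)+\frac{2\alpha\bar e^2}{\gamma}\right),\qquad t\ge t_1,
\end{equation}
provided the right-hand side at $t=t_1$ is less than $r^2$.
\end{proposition}

The proof is in \cref{app:main}. If the importances are summable, the excitation hypothesis holds for some $\varphi,r>0$ from the first time at which $G_k(\theta^*)\succ0$, whatever data follow. One informative interval is then enough, and the rule need not know when it occurs or where $\theta^*$ lies. \Cref{sec:diag} examines what cannot be improved.

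\section{Diagnostic Examples}
\label{sec:diag}

In the examples, each segment starts from rest and has a constant input, the model acceleration is scalar and independent of the state, and $\rho_k=1$. The residual is then a fixed nonzero vector times the error in the acceleration.

\textbf{Singular-value admission.} Let $\ddot x=u_1\tanh^2\theta+u_2\tanh\theta$, with true parameter $1$ and initial estimate $-1$. Fill a stack of any size with segments having $u=(1,0)$, and let all later segments have $u=(0,1)$. At $\theta=-1$ the first kind has zero residual, and its sensitivity is larger in norm than that of the second kind by the factor $2\tanh1>1$. A rule that exchanges segments only to increase the minimum singular value therefore never admits the second kind. Without leakage, the estimate stays at $-1$ with zero stack loss and a positive definite Gauss--Newton matrix, while $E_k(-1)$ tends to a positive limit. \Cref{cor:main}(i) excludes such a false exact fit.

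\textbf{Analyticity and budget.} The next proposition concerns the single neuron $\ddot x=\theta_1\sigma(\theta_2^\top u-\theta_3)$, with unit inputs $u\in\R^{n_u}$ and a plant that stays at rest. Its bounds apply even to a stack selected offline.

\begin{proposition}
\label{prop:lower}
Let $\Theta$ be the ball of radius $2n_u$ about the origin in $\R^{n_u+2}$.
\begin{enumerate}
\item[(i)] Let $n_u=2$, and let $\sigma$ vanish on $(-\infty,0]$ and be positive elsewhere, as do ReLU and the $C^\infty$ function equal to $\exp(-1/s)$ for $s>0$. If the inputs are distinct, then \cref{eq:main} with $\varepsilon<1$ requires storing every segment.
\item[(ii)] Let $n_u\ge4$, and let $\sigma$ be the logistic function. For some stream, \cref{eq:main} with $\varepsilon\le\frac12$ requires storing $\lfloor\exp(n_u/16)\rfloor$ segments.
\end{enumerate}
\end{proposition}

The proof is in \cref{app:lower}. Thus the twice continuous differentiability customary in Lyapunov analyses does not imply that any finite stack is adequate.

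\section{Conclusion}

For every least-squares model that is analytic on compact sets of data and parameters, a stack of fixed size can be maintained deterministically so that it represents the whole history to a prescribed relative accuracy. In this approximate form, the finite-memory property of recursive least squares extends to analytic deep networks and to Neural ODEs fitted to sampled segments. The theorem concerns information, and it does not remove local minima from the loss. Its constants and its finite list of analytic functions come from compactness and Noetherianity, and it assumes exact real arithmetic. Explicit budgets for particular architectures, and a version in finite precision, remain open.

\subsection*{Reproducibility statement}

The paper contains no experiments. The appendices prove all new statements. Apart from textbook facts, they use only \cref{eq:cited} and the three facts about convergent power series stated in \cref{app:analytic}.

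\subsection*{AI use statement}

An AI system produced the results and the text. The proofs have not been machine-checked.

\begin{thebibliography}{99}

\bibitem[Bentley and Saxe(1980)]{Bentley1980}
J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem[Chan(2006)]{Chan2006}
T.~M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Computational Geometry}, 35:20--35, 2006.

\bibitem[Chen et~al.(2018)]{Chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Chowdhary and Johnson(2011)]{Chowdhary2011}
G.~Chowdhary and E.~Johnson. Theory and flight-test validation of a concurrent-learning adaptive controller. \emph{Journal of Guidance, Control, and Dynamics}, 34(2):592--607, 2011.

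\bibitem[Denef and van den Dries(1988)]{Denef1988}
J.~Denef and L.~van den Dries. $p$-adic and real subanalytic sets. \emph{Annals of Mathematics}, 128(1):79--138, 1988.

\bibitem[Grohs and Tr\"odler(2026)]{Grohs2026}
P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem[Har-Peled and Mazumdar(2004)]{HarPeled2004}
S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{ACM Symposium on Theory of Computing}, 2004.

\bibitem[Hart et~al.(2025)]{Hart2025}
R.~G. Hart, O.~S. Patil, Z.~I. Bell, and W.~E. Dixon. System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach. arXiv:2505.10678, 2025.

\bibitem[Knoblauch et~al.(2020)]{Knoblauch2020}
J.~Knoblauch, H.~Husain, and T.~Diethe. Optimal continual learning has perfect memory and is NP-hard. In \emph{International Conference on Machine Learning}, 2020.

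\bibitem[Langberg and Schulman(2010)]{Langberg2010}
M.~Langberg and L.~J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem[Maalouf et~al.(2019)]{Maalouf2019}
A.~Maalouf, I.~Jubran, and D.~Feldman. Fast and accurate least-mean-squares solvers. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Matsumura(1986)]{Matsumura1986}
H.~Matsumura. \emph{Commutative Ring Theory}. Cambridge University Press, 1986.

\bibitem[Munteanu et~al.(2018)]{Munteanu2018}
A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P. Woodruff. On coresets for logistic regression. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Patil(2026)]{Patil2026}
O.~S. Patil. Neural ODEs meet concurrent learning: Stable online learning with Lyapunov guarantees. arXiv:2609.32289, 2026.

\bibitem[Ruiz(1993)]{Ruiz1993}
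J.~M. Ruiz. \emph{The Basic Theory of Power Series}. Vieweg, 1993.

\bibitem[Singhal and Wu(1989)]{SinghalWu1989}
S.~Singhal and L.~Wu. Training multilayer perceptrons with the extended Kalman algorithm. In \emph{Advances in Neural Information Processing Systems}, 1989.

\bibitem[Sontag(2002)]{Sontag2002}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem[Tolochinsky et~al.(2018)]{Tolochinsky2018}
E.~Tolochinsky, I.~Jubran, and D.~Feldman. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. arXiv:1802.07382, 2018.

\bibitem[Welford(1962)]{Welford1962}
B.~P. Welford. Note on a method for calculating corrected sums of squares and products. \emph{Technometrics}, 4(3):419--420, 1962.

\end{thebibliography}

\appendix
\crefalias{section}{appendix}

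\section{Reweighting and Closure Properties}
\label{app:closure}

This appendix proves \cref{prop:cara} and gives three operations that preserve linearizability.

\textit{Proof of \cref{prop:cara}.} Store the rows $r_j$ of $\Psi_k$ for $j\in J_k$, and maintain the identity
\[
\sum_{j\in J_k}w_j\,r_j^\top r_j=\Psi_k^\top\Psi_k.
\]
By \cref{eq:rec}, it passes from $k-1$ to $k$ when each stored row is multiplied by $H_k$ and $\psi_k$ is added with weight one. If there are now more than $m(m+1)/2$ rows, the symmetric matrices $r_j^\top r_j$ are linearly dependent. Gaussian elimination finds a relation $\sum_j\lambda_jr_j^\top r_j=0$ with some $\lambda_j>0$. Replace $w$ by $w-\tau\lambda$, where $\tau=\min_{\lambda_j>0}w_j/\lambda_j$. The identity persists, the weights stay nonnegative, and one of them vanishes. Discard that row.

For \cref{eq:transfer}, the triangle inequality gives $|\norm{f}_w-\norm{v}_w|\le\norm{b}_w=\norm{b}$ and $|\norm{f}-\norm{v}|\le\norm{b}$, while $\norm{v}_w=\norm{v}$. \hfill$\blacksquare$

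Linearizability is evidently preserved by restricting the labels or the set $\Omega$, and by a change of coordinates on $\Omega$. The zero family is linearizable, with $\Psi_k=0$.

\begin{lemma}
\label{lem:closure}
A family $F$ is linearizable on $\Omega$ in each of the following cases.
\begin{enumerate}
\item[(i)] A bounded number of operations rewrites each item of $F$ as an item of one of finitely many families that are linearizable on $\Omega$.
\item[(ii)] The set $\Omega$ is covered by finitely many sets on each of which $F$ is linearizable.
\item[(iii)] The labels range over a compact box $Z$, the set $\Omega$ is compact, and $F=U\tilde F$, where $\tilde F$ is linearizable and $U$ is analytic and nowhere zero on a neighborhood of $Z\times\Omega$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (i) Run one scheme on each substream and give it its own block of columns. On the blocks of the inactive schemes, let $H_k$ be the identity and $\psi_k$ be zero. Then $\V_k$ is the direct sum of the spaces of the substreams, which occupy disjoint coordinates. Assemble $v,b,B$ from the substreams. Their squared norms add, so \cref{eq:lin} holds with the same $\delta$ and the largest $\kappa$.

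(ii) Run all the schemes on the whole stream and concatenate their columns. The resulting $\V_k$ contains the space of each scheme.

(iii) Let $\kappa$ be the constant of $\tilde F$ and put $\eta\triangleq\delta/(4\kappa)\le\frac14$. On $Z\times\Omega$, the function $U$ is bounded away from zero and uniformly Lipschitz in $\zeta$. Hence $Z$ can be divided into boxes, polynomially many in $1/\delta$, such that $|U(\zeta,\omega)/U(\zeta_*,\omega)-1|\le\eta$ for all $\omega\in\Omega$, where $\zeta_*$ is the center of the box containing $\zeta$. For each box, run a separate scheme for $\tilde F$ at accuracy $\delta/4$, and combine these schemes as in (i).

Fix one box and one $\omega$. Let $f$ and $\tilde f$ be the value vectors of its substream for $F$ and $\tilde F$, let $\tilde v,\tilde b,\tilde B$ satisfy \cref{eq:lin} for $\tilde f$, and write $U_*=U(\zeta_*,\omega)$. Since $|f-U_*\tilde f|\le\eta|U_*||\tilde f|$,
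\[
|f-U_*\tilde v|\le|U_*|(\tilde b+\eta\tilde B),\qquad |f|\le\tfrac54|U_*|\tilde B,\qquad |U_*|\Vert\tilde f\Vert\le\tfrac43\norm{f}.
\]
The first envelope has norm at most $\frac43(\frac\delta4+\frac\delta4)\norm{f}\le\delta\norm{f}$, and the second has norm at most $2\kappa\norm{f}$. \hfill$\blacksquare$

\section{Proof of the Reduction to Differences}
\label{app:pivot}

This appendix proves \cref{prop:pivot}. Let $\kappa_0$ be the constant of the difference family. Fix one scheme for that family at accuracy $1$, with $m_0$ columns, and put
\[
C_0\triangleq1+\kappa_0\sqrt{2m_0}.
\]
We first show that every finite list has a member that is no larger than a fixed multiple of the root mean square of the list, at all points at once.

\begin{lemma}
\label{lem:typical}
Given $a_1,\dots,a_l>0$ and functions $h_i=h(\zeta_i,\cdot)$, put $A^2\triangleq\sum_ia_i^2$. In a number of operations bounded in terms of $l$, one can find an index $j$ such that
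\begin{equation}
\label{eq:typical}
A\,|h_j(\omega)|\le C_0\Big(\sum_ia_i^2h_i(\omega)^2\Big)^{1/2}\qquad\text{for all }\omega\in\Omega.
\end{equation}
\end{lemma}

\textit{Proof.} Feed the $l^2$ items $g_{ij}=a_ia_j(h_i-h_j)$ to the fixed scheme and form its regressor. Let $\pi_{ij}$ be the diagonal entry, in position $(i,j)$, of the orthogonal projector of $\R^{l^2}$ onto the column space. The sum of these entries is at most $m_0$, so some $j$ satisfies $\sum_i\pi_{ij}\le m_0a_j^2/A^2$. Select it.

Fix $\omega$, and let $f=(a_ih_i(\omega))_i$ and $g=(g_{ij}(\omega))_{i,j}$. Expanding the square gives
\[
\norm{g}^2=2A^2\norm{f}^2-2\Big(\sum_ia_i^2h_i(\omega)\Big)^2\le2A^2\norm{f}^2.
\]
The envelope $B$ of $g$ lies in the column space, so the Cauchy--Schwarz inequality gives $g_{ij}^2\le B_{ij}^2\le\pi_{ij}\norm{B}^2\le2\pi_{ij}\kappa_0^2A^2\norm{f}^2$. Summing over $i$ and dividing by $a_j^2$ yields
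\[
\sum_ia_i^2\big(h_i(\omega)-h_j(\omega)\big)^2\le2m_0\kappa_0^2\norm{f}^2.
\]
The triangle inequality now gives \cref{eq:typical}. \hfill$\blacksquare$

\textit{Proof of \cref{prop:pivot}.} Write the items as $f_i=a_ih_i$, with $h_i=h(\zeta_i,\cdot)$. As in \cref{lem:closure}(i), split the stream by the sign of $a_i$. Items with $a_i=0$ receive zero rows, and \cref{eq:lin} is unchanged when $f$ and $v$ are negated. We may therefore assume that all $a_i>0$.

\textbf{Epochs.} Let $A_k\triangleq(\sum_{i\le k}a_i^2)^{1/2}$. Put $k_1=1$ and $\beta_n\triangleq A_{k_n}$, and let $k_{n+1}$ be the first index, if there is one, with $A_{k_{n+1}}>2\beta_n$. Epoch $n$ consists of the indices $k_n\le i<k_{n+1}$. Thus
\begin{equation}
\label{eq:epochs}
\beta_{n+1}>2\beta_n,\qquad A_i\le2\beta_n\quad\text{for }i\text{ in epoch }n.
\end{equation}
At arrival $k_n$ we select a pivot $\mu_n$ among $h_1,\dots,h_{k_n}$, starting with $\mu_1=h_1$. For $i$ in epoch $n$, define the difference item
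\[
g_i\triangleq a_i(h_i-\mu_n).
\]

\textbf{Selection of the next pivot.} After arrival $k_n$, start a fresh scheme for the difference family at accuracy $\delta_0\triangleq1/(8C_0)$. Feed it the items $g_i$ with $i\in I_n^\circ\triangleq\{i:k_n<i<k_{n+1}\}$. Adjoin the column $(a_i)$ to its regressor, which keeps the form \cref{eq:rec}, and maintain a weighted subset of $I_n^\circ$ by \cref{prop:cara}. When item $k_{n+1}$ arrives, form a list from the stored pairs $(\sqrt{w_i}\,a_i,h_i)$ with $w_i>0$ and the new pair $(a_{k_{n+1}},h_{k_{n+1}})$. Let $\mu_{n+1}$ be the member selected by \cref{lem:typical}, and discard the scheme and its subset. The list has bounded length, so the memory and the work per arrival are bounded.

\textbf{The pivots are square summable.} Fix $k$ and $\omega$, and from now on identify each function with its value at $\omega$. Let $\bar n$ be the epoch containing $k$. Put $x_n\triangleq\beta_n|\mu_n|$ for $n\le\bar n$, and write $f_I$ for the restriction of $f$ to an index set $I$.

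Let $n<\bar n$. On $I_n^\circ$ we have $f=\mu_na+g$, and $a$ belongs to the column space of the augmented regressor. Also $\Vert a_{I_n^\circ}\Vert^2\le3\beta_n^2$ by \cref{eq:epochs}. Therefore \cref{eq:transfer} gives
\[
\Vert f_{I_n^\circ}\Vert_w\le\Vert f_{I_n^\circ}\Vert+2\delta_0\Vert g_{I_n^\circ}\Vert\le(1+2\delta_0)\Vert f_{I_n^\circ}\Vert+2\sqrt3\,\delta_0x_n.
\]
The weights preserve the norm of $a_{I_n^\circ}$ exactly, so the squared coefficients of the list add up to $\beta_{n+1}^2-\beta_n^2\ge\frac34\beta_{n+1}^2$. With $I_n\triangleq I_n^\circ\cup\{k_{n+1}\}$, \cref{lem:typical} yields
\[
\tfrac{\sqrt3}{2}\,x_{n+1}\le C_0\Big((1+2\delta_0)\norm{f_{I_n}}+2\sqrt3\,\delta_0x_n\Big),
\qquad\text{hence}\qquad
x_{n+1}\le2C_0\norm{f_{I_n}}+\tfrac12x_n.
\]
Moreover $x_1=|f_1|$, and the sets $\{1\},I_1,\dots,I_{\bar n-1}$ are disjoint subsets of $\{1,\dots,k\}$. Taking Euclidean norms over $n$ gives $\norm{x}\le2C_0\norm{f}+\frac12\norm{x}$, that is,
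\begin{equation}
\label{eq:pivots}
\norm{x}\le4C_0\norm{f}.
\end{equation}

\textbf{An exact decomposition.} For $2\le n\le\bar n$, define the difference item $d_n\triangleq\beta_{n-1}(\mu_{n-1}-\mu_n)$. Telescoping the pivots gives, for each $i\le k$,
\[
f_i=\mu_{\bar n}a_i+g_i+\sum_{n=2}^{\bar n}R_{in}d_n,\qquad
R_{in}\triangleq\begin{cases}a_i/\beta_{n-1},&i<k_n,\\0,&i\ge k_n.\end{cases}
\]
In matrix form,
\begin{equation}
\label{eq:decomp}
f=\mu_{\bar n}\,a+Ty,\qquad T\triangleq[\,I\;\;R\,],\qquad y\triangleq\begin{bmatrix}g\\d\end{bmatrix}.
\end{equation}
The matrix $T$ has nonnegative entries and does not depend on $\omega$. By \cref{eq:epochs}, columns $n\le n'$ of $R$ have inner product
\[
\frac{A_{k_n-1}^2}{\beta_{n-1}\beta_{n'-1}}\le\frac{4\beta_{n-1}}{\beta_{n'-1}}\le4\cdot2^{-(n'-n)}.
\]
The row sums of $R^\top R$ are thus at most $12$, so $\norm{T}\le\sqrt{13}<4$. Again by \cref{eq:epochs}, $\norm{g}\le\norm{f}+2\norm{x}$ and $|d_n|\le x_{n-1}+\frac12x_n$. Together with \cref{eq:pivots}, these give
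\begin{equation}
\label{eq:y}
\norm{y}\le\norm{f}+\tfrac72\norm{x}\le15C_0\norm{f}.
\end{equation}

\textbf{The regressor.} Given $\delta$, run one more scheme for the difference family, at accuracy $\delta/(60C_0)$, and never restart it. At arrival $i$, feed it $d_n$ if $i=k_n$ with $n\ge2$, and then feed it $g_i$. Let $\Psi'$ be its regressor after arrival $k$, with rows arranged in the order of $y$, and define
\[
\Psi_k\triangleq[\,a\;\;T\Psi'\,].
\]
This regressor is recursive. Indeed, write its rows as $(a_i,r_i)$. When $d_n$ is fed and the scheme returns $(H,\psi)$, every existing row has $i<k_n$ and becomes $(a_i,\ r_iH+a_i\psi/\beta_{n-1})$. When $g_k$ is fed and the scheme returns $(H',\psi')$, every existing row becomes $(a_i,r_iH')$, and the row $(a_k,\psi')$ is appended. In both cases all existing rows undergo one common linear map that the scheme can compute.

Finally, let $v',b',B'$ satisfy \cref{eq:lin} for $y$ in the column space of $\Psi'$, and set
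\[
v\triangleq\mu_{\bar n}a+Tv',\qquad b\triangleq Tb',\qquad B\triangleq|\mu_{\bar n}|\,a+TB'.
\]
These vectors lie in $\V_k$. Since $a$ and $T$ are entrywise nonnegative, \cref{eq:decomp} gives $|f-v|\le b$ and $|f|\le B$. By \cref{eq:epochs,eq:pivots,eq:y},
\[
\norm{b}\le4\cdot\frac{\delta}{60C_0}\cdot15C_0\norm{f}=\delta\norm{f},\qquad
\norm{B}\le2x_{\bar n}+60C_0\kappa_0\norm{f}\le(8+60\kappa_0)C_0\norm{f}.
\]
The last constant is independent of $\delta$. The cost of pivot selection is also independent of $\delta$, so the total size is polynomial in $1/\delta$. \hfill$\blacksquare$

\section{Proof of the Recursive Regressor Decomposition}
\label{app:analytic}

This appendix proves \cref{thm:linear}. We use three classical facts \citep{Ruiz1993,Matsumura1986}.
\begin{itemize}
\item The real-analytic germs at a point of a Euclidean space form a Noetherian local ring.
\item (Krull.) In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $\mathfrak a$ equals $\bigcap_n(\mathfrak a+\mathfrak m^n)$.
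\item (Weierstrass preparation.) If a germ $W(x,\tau)$ at $(x_0,0)$, with $\tau$ scalar, satisfies $W(x_0,\cdot)\not\equiv0$, then $W=UP$, where $U$ is analytic with $U(x_0,0)\ne0$, and $P$ is a monic polynomial in $\tau$ whose coefficients are analytic germs in $x$.
\end{itemize}
Preparation cannot be applied directly, since a family may vanish identically in $\omega$ at some labels. The following factorization removes this degeneracy.

\begin{lemma}
\label{lem:factor}
Every nonzero analytic germ $W(\zeta,\omega)$ at $(\zeta_0,0)$ can be written as $\sum_{i=1}^lc_i(\zeta)g_i(\zeta,\omega)$, with analytic germs $c_i,g_i$ such that $g_1(\zeta_0,\cdot),\dots,g_l(\zeta_0,\cdot)$ are linearly independent over $\R$.
\end{lemma}

\textit{Proof.} Let $\mathfrak a$ be the ideal of germs in $\zeta$ generated by the Taylor coefficients of $W$ with respect to $\omega$. Choose generators $c_1,\dots,c_l$ of $\mathfrak a$ with $l$ minimal. For each $n$, the germ $W$ lies in the ideal of germs in $(\zeta,\omega)$ generated by the $c_i$ and the monomials in $\omega$ of degree $n$. Krull's theorem therefore gives $W=\sum_ic_ig_i$.

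Suppose the $g_i(\zeta_0,\cdot)$ are dependent. After an invertible constant linear change of the $g_i$, and the dual change of the $c_i$, we have $g_l(\zeta_0,\cdot)\equiv0$. Every Taylor coefficient of $W$ then lies in $(c_1,\dots,c_{l-1})+\mathfrak m\,c_l$, where $\mathfrak m$ consists of the germs vanishing at $\zeta_0$. The same is thus true of $c_l\in\mathfrak a$. Hence $(1-\phi)c_l\in(c_1,\dots,c_{l-1})$ for some $\phi\in\mathfrak m$. Since $1-\phi$ is invertible, this contradicts minimality. \hfill$\blacksquare$

\textbf{Shapes.} Let $\omega=(\omega_1,\dots,\omega_\ell)$ and $0\le s\le\ell$. We say that a germ $F$ at $(\zeta_0,0)$ has \emph{shape} $\mathbf d=(d_\ell,\dots,d_{s+1})$, a list of nonnegative integers, if there are analytic germs $F_\ell=F,F_{\ell-1},\dots,F_s$ with the following properties. Each $F_j$ depends only on $(\zeta,\omega_1,\dots,\omega_j)$. For $j>s$, the germ $F_j$ is a polynomial in $\omega_j$ of degree at most $d_j$, with coefficients analytic in $(\zeta,\omega_1,\dots,\omega_{j-1})$, and its coefficient of $\omega_j^{d_j}$ is $F_{j-1}$. We call $F_s$ the \emph{head}. Every germ has the empty shape, with $s=\ell$.

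Pad shapes on the right with $\infty$ to length $\ell$, and compare them lexicographically from the left. This is a well-order, and appending an entry to a shape makes it smaller. We use two properties.
\begin{enumerate}
\item[(a)] Germs of shape $\mathbf d$ are closed under sums, multiplication by analytic germs in $(\zeta,\omega_1,\dots,\omega_s)$, and invertible linear changes of $(\omega_1,\dots,\omega_s)$. The head undergoes the same operation. The monomial $\omega^{\mathbf d}\triangleq\prod_{j>s}\omega_j^{d_j}$ has shape $\mathbf d$ and head $1$.
\item[(b)] A germ of shape $\mathbf d$ with zero head either is zero or also has a smaller shape.
\end{enumerate}
Property (a) is immediate from the definition. For (b), note that $F_j=F_{j-1}$ whenever $d_j=0$. If all $d_j$ vanish, then $F=0$. Otherwise, let $j>s$ be the least index with $d_j\ge1$. Then $F_{j-1}=0$, so $F$ has the smaller shape $(d_\ell,\dots,d_{j+1},d_j-1)$.

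\textit{Proof of \cref{thm:linear}.} Call a germ at $(\zeta_0,0)$ linearizable if it is linearizable on some product of a compact box around $\zeta_0$ and a compact neighborhood of $0$. We show by induction on $\mathbf d$ that every germ of shape $\mathbf d$ is linearizable, for all label dimensions and all base points $\zeta_0$. By (b) and the induction hypothesis, this holds for every germ of shape $\mathbf d$ with zero head. Let $F$ have shape $\mathbf d$ and a nonzero head. Only finitely many germs are used below, so the neighborhoods can be shrunk until all the identities involved hold.

\textbf{Case $s=0$.} The head is a function $c(\zeta)$ of the label alone. By (a), the germs
\[
F^\circ(\zeta,\omega)\triangleq F(\zeta,\omega)-c(\zeta)\,\omega^{\mathbf d},\qquad
D(\zeta,\zeta',\omega)\triangleq c(\zeta')F(\zeta,\omega)-c(\zeta)F(\zeta',\omega),
\]
based at the labels $\zeta_0$ and $(\zeta_0,\zeta_0)$, have shape $\mathbf d$ and zero head. Both are therefore linearizable. For labels near $\zeta_0$ with $c(\zeta)\ne0$, put $h\triangleq F/c$. Then
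\[
h(\zeta,\cdot)-h(\zeta',\cdot)=\frac{D(\zeta,\zeta',\cdot)}{c(\zeta)c(\zeta')}
\]
is an item of $D$. By \cref{lem:closure}(i) and \cref{prop:pivot}, $h$ is linearizable; neither result requires $h$ to be bounded. Each item of $F$ is an item of $h$ if $c(\zeta)\ne0$, and an item of $F^\circ$ if $c(\zeta)=0$. \Cref{lem:closure}(i) shows that $F$ is linearizable.

\textbf{Case $s\ge1$.} Factor the head as $F_s=\sum_{i=1}^lc_i(\zeta)g_i(\zeta,\omega_1,\dots,\omega_s)$ by \cref{lem:factor}, and write $c=(c_1,\dots,c_l)$. Introduce further labels $\nu\in\R$ and $\lambda\in\R^l$, and define
\[
W\triangleq\sum_{i=1}^l\lambda_ig_i,\qquad
\tilde F(\nu,\lambda,\zeta,\omega)\triangleq F+(\nu W-F_s)\,\omega^{\mathbf d}.
\]
Let $\nu_0\triangleq\norm{c(\zeta_0)}$, and fix a unit vector $\lambda_0$. The germ of $\tilde F$ based at the label $(\nu_0,\lambda_0,\zeta_0)$ has shape $\mathbf d$ and head $\nu W$.

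By linear independence, $W(\lambda_0,\zeta_0,\cdot)$ is a nonzero germ. After a linear change of $(\omega_1,\dots,\omega_s)$, it does not vanish identically on the $\omega_s$-axis. Preparation gives $W=UP$, where $U$ is a unit in the variables $(\lambda,\zeta,\omega_1,\dots,\omega_s)$ and $P$ is a polynomial in $\omega_s$ of some degree $d_s$. By (a), $\tilde F/U$ has shape $\mathbf d$ and head $\nu P$. It therefore has the smaller shape $(\mathbf d,d_s)$ and is linearizable by induction. \Cref{lem:closure}(iii) shows that $\tilde F$ is linearizable near $(\nu_0,\lambda_0,\zeta_0)$.

By compactness of the unit sphere, finitely many of the resulting label boxes contain every $(\nu,\lambda,\zeta)$ with $\norm{\lambda}=1$ and $(\nu,\zeta)$ sufficiently close to $(\nu_0,\zeta_0)$. Intersect the corresponding neighborhoods of $\omega=0$, expressed in the original coordinates. For $\zeta$ near $\zeta_0$, compute $\nu=\norm{c(\zeta)}$ and $\lambda=c(\zeta)/\nu$, taking a fixed unit vector if $\nu=0$. Then $\nu W=F_s$, so $F(\zeta,\cdot)=\tilde F(\nu,\lambda,\zeta,\cdot)$. \Cref{lem:closure}(i) completes the induction.

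\textbf{From germs to compact sets.} By translation, $F$ is linearizable near every point of $Z\times\Omega$. Fix $\zeta_0\in Z$, cover $\Omega$ by finitely many of the neighborhoods obtained at points $(\zeta_0,\omega)$, and intersect their label boxes. By \cref{lem:closure}(ii), $F$ is linearizable on all of $\Omega$ for labels in a box around $\zeta_0$. Finitely many such boxes cover $Z$, and \cref{lem:closure}(i) finishes the proof. \hfill$\blacksquare$

\section{Proof of the Stack Guarantee and Its Consequences}
\label{app:main}

This appendix derives the statements of \cref{sec:stage3} from \cref{thm:linear}.

\textit{Proof of \cref{thm:main}.} The bounds on the size and the number of segments follow from \cref{thm:linear,prop:cara}. Fix $k$, $\theta\in\Theta$, a unit vector $\xi$, and one of the $q$ components. Let $f_i$ be that component of $\sqrt{\rho_i}\,[\,e(z_i,\theta)\;\;S(z_i,\theta)\,]\xi$. The column space of the concatenated regressor contains vectors $v,b$ with $|f-v|\le b$ and $\norm{b}\le\frac\varepsilon5\norm{f}$. By \cref{eq:transfer},
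\[
(1-\varepsilon)\norm{f}^2\le\big(1-\tfrac{2\varepsilon}5\big)^2\norm{f}^2\le\norm{f}_w^2\le\big(1+\tfrac{2\varepsilon}5\big)^2\norm{f}^2\le(1+\varepsilon)\norm{f}^2.
\]
Sum over the components and divide by $\sum_{i\le k}\rho_i$. This gives \cref{eq:main} evaluated on $\xi$. \hfill$\blacksquare$

\textit{Proof of \cref{cor:main}.} The diagonal blocks of \cref{eq:main} give (ii) and $(1-\varepsilon)E_k\le\hat E_k\le(1+\varepsilon)E_k$, from which (i) follows. For (iii), polarization of \cref{eq:main} gives
\[
2\,|\xi^\top(\hat Q_k-Q_k)\xi'|\le\varepsilon\big(\xi^\top Q_k\xi+\xi'^\top Q_k\xi'\big)
\]
for all $\xi,\xi'\in\R^{p+1}$. Take $\xi=(\tau,0)$ and $\xi'=(0,y/\tau)$, and take the infimum over $\tau>0$. \hfill$\blacksquare$

\textit{Proof of \cref{prop:lyap}.} Let $V\triangleq\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$ and $\xi\triangleq(1,\tilde\theta)$, and evaluate the stack quantities at $\hat\theta$. The block form of $\hat Q_k$ gives $2\tilde\theta^\top\hat\Xi_k=\hat E_k+\tilde\theta^\top\hat G_k\tilde\theta-\xi^\top\hat Q_k\xi$. By \cref{eq:cited} and $\hat E_k\ge0$, between arrivals we have
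\[
\dot V\le-\alpha\tilde\theta^\top\hat\Xi_k+\tfrac12\tilde\theta^\top\hat G_k\tilde\theta
\le-\tfrac{\alpha-1}{2}\,\tilde\theta^\top\hat G_k\tilde\theta+\tfrac\alpha2\,\xi^\top\hat Q_k\xi.
\]
For each segment, $\Vert e(z,\hat\theta)+S(z,\hat\theta)\tilde\theta\Vert\le\norm{e(z,\theta^*)}+c_2\Vert\tilde\theta\Vert^2$. Hence $\xi^\top Q_k\xi\le2\bar e^2+2c_2^2\Vert\tilde\theta\Vert^4$. While $\Vert\tilde\theta\Vert\le r$, \cref{eq:main} and $1+\varepsilon\le2$ therefore give
\[
\dot V\le-2\gamma\Vert\tilde\theta\Vert^2+2\alpha\big(\bar e^2+c_2^2\Vert\tilde\theta\Vert^4\big)
\le-\gamma\Vert\tilde\theta\Vert^2+2\alpha\bar e^2\le-2\gamma\underline\lambda V+2\alpha\bar e^2.
\]
The function $V$ is continuous across arrivals and satisfies $2\underline\lambda V\le\Vert\tilde\theta\Vert^2\le2\bar\lambda V$. Integration gives \cref{eq:uub} up to the first time at which $\Vert\tilde\theta\Vert=r$. The right-hand side of \cref{eq:uub} is nonincreasing and starts below $r^2$, so there is no such time. \hfill$\blacksquare$

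\section{Proof of the Memory Lower Bounds}
\label{app:lower}

This appendix proves \cref{prop:lower}. Take $\theta_1=1$. Up to a common positive factor, the loss of a segment with input $u_i$ is $\sigma(\theta_2^\top u_i-\theta_3)^2$. We work with total losses, which amounts to multiplying the replay weights by $k$.

For (i), fix $j\le k$. Take $\theta_2=u_j$, and take $\theta_3\in(0,1)$ larger than every $u_i^\top u_j$ with $i\le k$ and $i\ne j$. Segment $j$ is then the only one with positive loss, so it must be stored.

For (ii), put $k=\lfloor\exp(n_u/16)\rfloor$ and draw $k$ independent uniform vectors from $\{\pm n_u^{-1/2}\}^{n_u}$. By Hoeffding's inequality, a given pair has inner product above $\frac12$ with probability at most $\exp(-n_u/8)$. There are fewer than $k^2/2$ pairs, so some choice has $u_i^\top u_j\le\frac12$ for all $i\ne j$. Use it as the stream.

At the parameter $\theta^{(j)}=(1,n_uu_j,n_u)\in\Theta$, segment $j$ has loss $\frac14$ and every other segment has loss at most $\exp(-n_u)$. The total lies between $\frac14$ and $\frac12$. The upper bound in \cref{eq:main}, applied at $\theta^{(i)}$, shows that each stored segment $i$ has weight at most $3$. If some $j$ were not stored, the stack loss at $\theta^{(j)}$ would be at most $3\exp(-15n_u/16)<\frac18$. This contradicts the lower bound in \cref{eq:main}, so all $k$ segments are stored. \hfill$\blacksquare$

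\end{document}
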